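# Sketching the Energies of Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The Group-Count Sketch estimates the energy of any group in a fixed partition of a vector $w$ to within $\varepsilon\|w\|^2$. Groups that overlap, such as the ranges of a wavelet search tree, are handled by keeping one sketch per partition. We ask how many counters a linear sketch needs for a given family of overlapping groups.

At high accuracy the answer is governed by quantum communication. Let $Q$ be the one-way communication complexity of group membership when the players share EPR pairs. Then $O(Q/\varepsilon^2)$ counters suffice, plus a term that depends on the family but not on $\varepsilon$. Conversely, $\Omega(\sqrt Q/\varepsilon^2)$ counters are necessary for every nontrivial family, provided $\varepsilon\le1/210$ and the groups are unions of blocks of at least $1/\varepsilon^2$ entries. We also give tight bounds for several families. For example, the dyadic ranges of a domain of size $N\ge\varepsilon^{-3}$ need $\Theta(\varepsilon^{-2}\log N)$ counters.

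## Background

Wavelet tracking on update streams rests on one primitive: estimating the energy (sum of squares) of a group of coefficients named at query time. Cormode and Garofalakis [CG] support it for one partition with $O(\varepsilon^{-3}\log\frac1\delta)$ counters, where $\delta$ is the failure probability. They repeat the structure at every level of a search tree. The levels all describe the same vector, so one might hope to share counters between them. The possible saving is larger in $d$ dimensions, where the dyadic boxes of $[n]^d$ form $(1+\log n)^d$ partitions.

## Summary

Let $F$ be a family of groups, each a union of *cells* from a finite set $X$. Let $m$ be the least number of counters in a linear sketch for $F$. All lower bounds assume $\varepsilon\le1/210$ and at least $1/\varepsilon^2$ entries per cell.

1. **Every family.** If some group is neither empty nor everything, then
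$$c\,\sqrt{Q(F)}/\varepsilon^2\ \le\ m\ \le\ C\,Q(F)/\varepsilon^2+C_F,$$
where $c,C>0$ are absolute constants and $C_F$ depends only on $F$ (Theorems 4 and 6).
2. **Partitions and hierarchies.** A partition needs only $O(\varepsilon^{-2})$ counters, with constant update time. A hierarchy of $h$ levels in which every internal group splits needs $\Theta(h/\varepsilon^2)$. Sharing between levels therefore saves at most a constant factor (Theorems 2 and 5).
3. **Boxes.** For $X=[n]^d$ and $\varepsilon\le1/|X|$, the dyadic boxes need $\Theta(d\log n/\varepsilon^2)$ counters. Here sharing removes the exponential dependence on $d$.
4. **Classical communication is the wrong measure.** For a family of weighted groups on $k$-bit keys, classical one-way communication is $\Omega(\sqrt k)$. Yet $m=\Theta(\log k/\varepsilon^2)$ once $\varepsilon\le1/k$.

## Detailed Description

### Introduction

Group energies for a single partition also appear in work on block and partition heavy hitters [ADI, LNNT]. For an arbitrary family, $O(\varepsilon^{-2})$ perfect $\ell_2$ samples [JW] give a solution in space $\varepsilon^{-2}\operatorname{polylog}N$.

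The closest study of general families is by Braverman, Krauthgamer and Yang [BKY]. They characterize multiplicative approximation of subset $\ell_0$ and $\ell_1$ norms on insertion-only streams. For additive error on turnstile streams they give a bound that is independent of the family and contains polylogarithmic factors. Our question is how those factors depend on the family. We know of no earlier result of this kind for group energies.

We borrow several ideas:

- Random signs come from [AMS], and adding two hash values from Pagh [P].
- Estimating a quadratic form from two independent projections, and the shape of the resulting variance, follow Gosset and Smolin [GS].
- Removing dominant directions found by a pilot sketch resembles Hutch++ [MMMW]. Treating each magnitude separately resembles level sets [IW].
- Gaussian inputs and log-determinant bounds are used by Price and Woodruff [PW].
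- Mistake trees bound one-way communication in [Z, FX].
- Preparing a remote state by rejection is used in [JRS].

### Preliminaries

**Stream model and linear sketches.** The vector $w=(w_x)_{x\in X}$ has $D$ entries in each cell, and each update adds a positive or negative amount to one entry. A *linear sketch with $m$ counters* maintains $Aw$ for a random real matrix $A$ with $m$ rows. The decoder knows $A$. Except in Theorem 2, we count only counters, and not time or the storage of $A$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The following is a standard consequence of the singular value bounds for Gaussian matrices.

**Theorem 1** ([DS]). *From $O(k+\log\frac1\delta)$ independent samples of $\mathcal N(0,\rho)$ in $\mathbb R^k$, one can compute $\hat\rho$ such that $\rho\preceq\hat\rho\preceq2\rho$ with probability at least $1-\delta$.*

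**One-way communication.** Let $F$ be a finite family of weight functions $f:X\to[0,1]$. Ordinary groups are the $\{0,1\}$-valued ones. Alice holds $x$ and Bob holds $f$. After one classical message from Alice, Bob must decide whether $f(x)\ge2/3$ or $f(x)\le1/3$, given that one of these holds, with error at most $1/3$.

The least message length, taken to be at least 1, is denoted $R(F)$ if they share random bits and $Q(F)$ if they share finitely many EPR pairs.

A *triple* is $(f,x^+,x^-)$ with $f(x^+)\ge2/3$ and $f(x^-)\le1/3$. The family is *nontrivial* if it has a triple.

### Problem Formulation and Overview of Approach

An *$\varepsilon$-sketch for $F$* is a linear sketch that, for each fixed $w$ and $f\in F$, returns
$$\sum_x f(x)\|w_x\|^2\ \pm\ \varepsilon\|w\|^2$$
with probability at least $9/10$. Our upper bounds hold for every $D$.

**Upper bound.** A quantum protocol assigns a density matrix $\rho_x$ to each cell. The mixture $\sum_x\|w_x\|^2\rho_x$ is the covariance of a Gaussian vector that is linear in $w$, so a classical sketch has access to it. We estimate any observable of this covariance using about $\varepsilon^{-2}$ counters for each dyadic scale of its spectrum. A $q$-bit protocol produces only $O(q)$ relevant scales.

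**Lower bound.** A sketch assigns to each cell the covariance of its counters when that cell is filled with noise. We truncate the spectra of these matrices at a scale where little is lost, and use them as quantum messages.

### Synopses and Algorithms

#### One partition

Let $\mathrm{id}(i)$ be the group of entry $i$. Let $b$ be the least power of two with $b\ge200/\varepsilon^2$. Choose, independently of one another, four-wise independent signs $\xi$ and pairwise independent uniform hash functions $h$ (on entries) and $\pi$ (on groups) into $\mathbb Z_b$. Keep two arrays $y,z$ indexed by $\mathbb Z_b$.

UPDATE$(i,u)$: add $u\,\xi(i)$ to $y[h(i)]$ and to $z[h(i)+\pi(\mathrm{id}(i))]$.

ESTIMATE$(G)$: return $\sum_j y[j]\,z[j+\pi(G)]$.

In [CG] a group is hashed to a bucket of counters. Here it is hashed to a cyclic shift of one common array.

**Theorem 2.** *For any partition and $0<\varepsilon<1$, the energy of a group can be estimated to within $\varepsilon\|w\|^2$ with probability $1-\delta$, using $O(\varepsilon^{-2}\log\frac1\delta)$ words, update time $O(\log\frac1\delta)$ and query time $O(\varepsilon^{-2}\log\frac1\delta)$.*

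*Proof.* Take $\|w\|=1$. The estimate equals $\sum_{i,i'}\xi(i)\xi(i')w_iw_{i'}I_{ii'}$, where $I_{ii'}$ indicates the event $h(i)+\pi(G)=h(i')+\pi(\mathrm{id}(i'))$.

The terms with $i=i'$ give the energy of $G$ plus a nonnegative collision term of mean at most $1/b$. The remaining terms have second moment
$$\sum_{i<i'}w_i^2w_{i'}^2\,\mathbb E(I_{ii'}+I_{i'i})^2\le2/b.$$
By Markov's inequality, the error exceeds $\varepsilon$ with probability at most $2/(b\varepsilon)+8/(b\varepsilon^2)\le1/20$. Take the median of $O(\log\frac1\delta)$ copies. ∎

#### Observables of a covariance

Let $W$ be a matrix with $k$ rows, where $k$ is a power of two, and put $\rho=WW^T$. Fix integers $q,t\ge1$. A *sample* is $Y=Wg$ for a fresh standard Gaussian vector $g$. It is linear in $W$ and has law $\mathcal N(0,\rho)$.

The *scales* are the powers of two $r$ from $r_{\min}=\max(1,k/2^{q+1})$ to $r_{\max}=k2^q$. The synopsis has two parts.

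- The *pilot* stores $O(k+\log\frac1\delta)$ samples in full.
- Each scale $r$ has $\lceil t/r\rceil$ *blocks*. A block stores $PY$ for a fresh sample $Y$ and a fresh standard Gaussian $3r\times k$ matrix $P$.

There are at most $2q+2$ scales, so this uses $O\big(qt+k(k+2^q+\log\frac1\delta)\big)$ counters.

**Theorem 3.** *Suppose $\rho\preceq2^q(\operatorname{tr}\rho)I/k$. With probability at least $1-\delta$ over the pilot, the following holds. For every symmetric $O$ with $\|O\|\le1$, the synopsis gives an estimate whose conditional mean is $\operatorname{tr}(O\rho)$ and whose conditional variance is at most*
$$\frac{416}{t}\Big(\operatorname{tr}\rho\cdot\operatorname{tr}(O^2\rho)+2^{-q}(\operatorname{tr}\rho)^2\Big).$$

*Proof.* Fix a pilot for which $\rho\preceq\hat\rho\preceq2\rho$. If $\hat\rho=0$, answer 0. Otherwise rescale so that $\operatorname{tr}\hat\rho=1$. Then $1/2\le\operatorname{tr}\rho\le1$.

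Let $\Pi_r$ project onto the eigenvectors of $\hat\rho$ with eigenvalue at most $1/r$. Its kernel has dimension less than $r$, and $\Pi_{r_{\min}}=I$ by the hypothesis. With the convention $\Pi_{2r_{\max}}=0$, set
$$O_r=\Pi_rO\Pi_r-\Pi_{2r}O\Pi_{2r},\qquad\text{so that}\qquad O=\sum_rO_r .$$

*One block.* Choose a $2r\times3r$ matrix $U$ with orthonormal rows and $UP(I-\Pi_r)=0$, as a function of $P(I-\Pi_r)$ alone. Since $P\Pi_r$ is independent of $P(I-\Pi_r)$, the rows $g_1,\dots,g_{2r}$ of $UP$ are independent $\mathcal N(0,\Pi_r)$ vectors, independent of $Y$. From $PY$ the decoder computes
$$Z=\frac1r\sum_{a\le r}\langle g_a,Y\rangle g_a,\qquad Z'=\frac1r\sum_{a>r}\langle g_a,Y\rangle g_a,$$
and outputs $Z^TO_rZ'$.

Put $y=\Pi_rY$. Given $Y$, the vectors $Z$ and $Z'$ are independent. Each has mean $y$ and covariance $(\|y\|^2\Pi_r+yy^T)/r\preceq(2\|y\|^2/r)I$. So the output has mean $\operatorname{tr}(O_r\rho)$ and variance at most
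$$\operatorname{Var}(y^TO_ry)+\frac4r\,\mathbb E\big[\|y\|^2\|O_ry\|^2\big]+\frac4{r^2}\|O_r\|_F^2\,\mathbb E\|y\|^4 .$$

The covariance of $y$ is at most $I/r$ and has trace at most 1. Every centered Gaussian vector $v$ satisfies $\mathbb E\|v\|^4\le3(\mathbb E\|v\|^2)^2$. Using Cauchy–Schwarz for the middle term, the three terms are at most 2, 12 and 12 times $\|O_r\|_F^2/r^2$.

*All blocks.* Average within each scale and sum over the scales. The mean is $\operatorname{tr}(O\rho)$, and the variance is at most $\frac{26}t\sum_r\|O_r\|_F^2/r$.

Work in an eigenbasis of $\hat\rho$, with eigenvalues $\lambda_a$. Each entry $O_{ab}$ belongs to exactly one $O_r$. For that $r$, either $1/r<2\max(\lambda_a,\lambda_b)$ or $r=r_{\max}$. Hence
$$\sum_r\frac{\|O_r\|_F^2}r\le4\operatorname{tr}(O^2\hat\rho)+\frac{\|O\|_F^2}{k2^q}\le8\operatorname{tr}(O^2\rho)+2^{-q}.$$
The stated bound follows from $1\le2\operatorname{tr}\rho$. ∎

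The hypothesis always holds for $q=\log_2k$. Padding with zero rows and applying Chebyshev's inequality gives the following.

**Corollary 1.** *For matrices $W$ with $k\ge2$ rows, there is a linear sketch with $O(\varepsilon^{-2}\log k+k^2)$ counters with the following property. For each orthogonal projector $\Pi$ on $\mathbb R^k$, supplied at query time, it estimates $\|\Pi W\|_F^2$ to within $\varepsilon\|W\|_F^2$ with probability $9/10$.*

#### An arbitrary family

**Theorem 4.** *Every family $F$ of ordinary groups has an $\varepsilon$-sketch with at most $C\,Q(F)/\varepsilon^2+C_F$ counters. Here $C$ is absolute, and $C_F$ is independent of $\varepsilon$ and $D$.*

*Proof.* Take a protocol with $Q=Q(F)$ bits and a maximally entangled state of local dimension $k_0$. Suppose Alice measures $\{M_{x,c}\}_c$ and sends $c$. Bob's state, including the message, is then $\rho_x=\bigoplus_cM_{x,c}^T/k_0$. In dimension $k=2^Qk_0$ it satisfies $\rho_x\preceq2^QI/k$.

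We may assume all matrices are real. To see this, replace each Hermitian matrix by its real form of twice the dimension and halve the states. This preserves the outcome probabilities and the last inequality.

The protocol's error would bias the estimate, so we cancel it with a telescoping sum. Let $\ell=\lceil\log_2|X|\rceil+1$. Choose increasing $n_i=O(i)$ such that the majority of $n_i$ runs errs with probability at most $4^{-i}$. Fix a query $f$, and define:

- $O^{(0)}=0$;
- for $1\le i<\ell$, the state $\rho_x^{(i)}=\rho_x^{\otimes n_i}$, with $O^{(i)}$ the accepting operator of the majority vote;
- $\rho_x^{(\ell)}=\rho_x^{\otimes n_\ell}\otimes e_xe_x^T$, where the $e_x\in\mathbb R^{2^\ell}$ are distinct basis vectors, with $O^{(\ell)}=I\otimes\operatorname{diag}(f)$.

The last level makes no error, and none of the states depends on $f$. Put $B_i=O^{(i)}-O^{(i-1)}\otimes I$. Then $\|B_i\|\le1$ and
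$$\sum_{i=1}^\ell\operatorname{tr}(B_i\rho_x^{(i)})=f(x).$$

Since $0\preceq O^{(i)}\preceq I$ and $f(x)\in\{0,1\}$, the quantity $\operatorname{tr}\big((O^{(i)}-f(x)I)^2\rho_x^{(i)}\big)$ is at most the error probability, hence at most $4^{-i}$. The inequality $(G-H)^2\preceq2G^2+2H^2$ for symmetric matrices now gives $\operatorname{tr}(B_i^2\rho_x^{(i)})\le10\cdot4^{-i}$.

Form $W_i$ by placing side by side the matrices $w_{x,j}(\rho_x^{(i)})^{1/2}$, one for each entry $(x,j)$ of $w$. It is linear in $w$, and $W_iW_i^T=\sum_x\|w_x\|^2\rho_x^{(i)}$. Apply Theorem 3 independently to each $W_i$, with
$$q_i=Qn_i+2i,\qquad t_i=\lceil t2^{-i}\rceil,\qquad\delta=1/(20\ell).$$
Add the estimates for the observables $B_i$.

If all pilots succeed, the sum is unbiased and has variance $\sum_iO(4^{-i}/t_i)\|w\|^4=O(\|w\|^4/t)$. So $t=O(\varepsilon^{-2})$ gives total failure probability at most $1/10$. The number of counters is $O(\sum_iq_it2^{-i})=O(Qt)$, plus terms that depend only on $F$. ∎

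### Lower Bounds

Throughout this section, $\varepsilon\le1/210$, $D\ge\varepsilon^{-2}$, and $A$ is an $\varepsilon$-sketch with $m$ counters for a possibly weighted family $F$.

Let $A_x$ consist of the columns of $A$ in cell $x$, and put $S_x=A_xA_x^T/D$. For a nonnegative vector $p$ on $X$, write $S_p=\sum_xp_xS_x$ and $f(p)=\sum_xp_xf(x)$.

For $\Sigma\succeq0$ and symmetric $B$ supported on the range of $\Sigma$, let
$$\|B\|_\Sigma=\|\Sigma^{-1/2}B\Sigma^{-1/2}\|_F,$$
with inverses taken on that range. This is the Frobenius norm of the bilinear form $B$ in a $\Sigma$-orthonormal basis, so it does not depend on coordinates. It has three further properties.

- **(a)** If $\Sigma\succeq\Lambda/\alpha$ and $\Lambda\succ0$, then $\|B\|_\Sigma\le\alpha\|B\|_\Lambda$.
- **(b)** Restricting both forms to a subspace does not increase the norm.
- **(c)** If $-\Sigma\preceq B\preceq\Sigma$, restricting to codimension $j$ lowers the squared norm by at most $2j$. This is because it deletes $j$ rows and $j$ columns, each of length at most 1.

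Set $\theta=105\varepsilon\le1/2$ and $T=1/(2\theta^2)=\Theta(\varepsilon^{-2})$.

**Lemma 1.** *Let $\mu,p,p'$ be probability vectors, and suppose $f(p)-f(p')\ge1/3$ for some $f\in F$. Then*
$$\mathbb E_A\,\|S_p-S_{p'}\|^2_{S_\mu+S_p+S_{p'}}\ \ge\ T.$$

*Proof.* For $v\ge0$ of total mass at most 3, draw independent $w_x\sim\mathcal N(0,v_xI/D)$. Given $A$, we have $Aw\sim\mathcal N(0,S_v)$.

Both $\|w\|^2$ and $\sum_xf(x)\|w_x\|^2$ have variance at most $18\varepsilon^2$. So each is within $30\varepsilon$ of its mean with probability at least $0.98$. Consequently
$$\Pr\big[\,|\text{estimate}-f(v)|\le34\varepsilon\,\big]\ge0.86.\tag{1}$$

Take $v^\pm=\mu+p+p'\pm\theta(p-p')$. Then $f(v^+)-f(v^-)\ge70\varepsilon$. By (1), the two laws of $Aw$ have total variation distance at least $0.72$ on average over $A$.

In coordinates where $S_\mu+S_p+S_{p'}=I$, these laws are $\mathcal N(0,I\pm\theta B)$, where $B=S_p-S_{p'}$ and $\|B\|\le1$. Since $z-\ln(1+z)\le z^2$ for $|z|\le1/2$, each has relative entropy at most $\theta^2\|B\|_F^2/2$ from $\mathcal N(0,I)$. By Pinsker's inequality their distance is at most $\theta\|B\|_F$. Therefore $\mathbb E\|B\|_F^2\ge(0.72/\theta)^2\ge T$. ∎

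#### Hierarchical structures

A *separating tree* is a complete binary tree with a cell at each leaf and a member of $F$ at each internal node. That member must be at least $2/3$ on all leaves under one child and at most $1/3$ on all leaves under the other. For ordinary groups, the greatest depth of such a tree is the dual Littlestone dimension.

**Theorem 5.** *If $F$ has a separating tree of depth $h$, then $m\ge hT/(2\ln3)=\Omega(h/\varepsilon^2)$.*

*Proof.* Let $p_v$ be uniform on the leaves under node $v$. Put $\mu=p_{\rm root}$ and $\Sigma_v=S_\mu+2S_{p_v}$. Work on the range of $S_\mu$, which is the range of every $\Sigma_v$.

If $v$ has children $v'$ and $v''$, their matrices are $\Sigma_v\pm B$ with $B=S_{p_{v'}}-S_{p_{v''}}$. Hence
$$\ln\det\Sigma_v-\frac{\ln\det\Sigma_{v'}+\ln\det\Sigma_{v''}}2=-\frac12\ln\det\Big(I-(\Sigma_v^{-1/2}B\Sigma_v^{-1/2})^2\Big)\ge\frac12\|B\|_{\Sigma_v}^2 .$$
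By Lemma 1, the right side has expectation at least $T/2$.

Average over each level and sum over the levels. The left sides telescope to at most $m\ln3$, because $\Sigma_{\rm root}=3S_\mu$ and $\Sigma_{\rm leaf}\succeq S_\mu$. ∎

#### From a sketch to a quantum protocol

**Theorem 6.** *If $F$ is nontrivial, then $m=\Omega\big(\sqrt{Q(F)}/\varepsilon^2\big)$.*

Pad $m$ to a power of two, and set
$$K=m/T,\qquad J=\lceil768K\rceil,\qquad\gamma=T/64.$$
The squared norm in Lemma 1 is at most $m$, so $K\ge1$. We must show that $Q(F)=O(K^2)$.

A *strategy* is a jointly random collection of real symmetric $m\times m$ matrices $(R_x)_{x\in X}$ and $(O_f)_{f\in F}$ with $0\preceq R_x\preceq2^JI$ and $\|O_f\|\le1$. Write
$$a_f(x)=\mathbb E\operatorname{tr}(O_fR_x),\qquad b_f(x)=\mathbb E\operatorname{tr}(O_f^2R_x),\qquad c(x)=\mathbb E\operatorname{tr}R_x.$$
The *margin* of a triple is
$$a_f(x^+)-a_f(x^-)-\tfrac12b_f(x^+)-\tfrac12b_f(x^-).$$

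**Lemma 2.** *Some strategy has margin at least $\gamma$ on every triple and $c(x)\le4m$ for every cell.*

*Proof.* Strategies can be mixed, so the achievable vectors of margins and costs form a convex set. By the separating hyperplane theorem, it suffices to prove the following. For any distribution $\pi$ on triples and any distribution $\nu$ on cells, some strategy has $\pi$-average margin at least $2\gamma$ and $\nu$-average cost at most $3m$.

*Normalization.* Let $\pi^\pm$ be the laws of $x^\pm$, and put $\mu=(\pi^++\pi^-+\nu)/3$. For each $A$, work on the range of $S_\mu$, in coordinates where $S_\mu=I$. At the end, pad all matrices with zeros to size $m$. Set $R_x=0$ outside the support of $\mu$, and $O_f=0$ if $f$ does not occur under $\pi$. We have $\sum_x\mu_x\operatorname{tr}S_x\le m$.

*Choice of scale.* Let $d_s(x)=\sum_\lambda\min(\lambda^2/s,\,s)$, summed over the eigenvalues of $S_x$. Two geometric series give $\sum_{j\in\mathbb Z}\min(\lambda^2/2^j,2^j)\le4\lambda$. So some $s\in\{2,4,\dots,2^J\}$ satisfies
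$$\mathbb E_{A,\pi}\big[d_s(x^+)+d_s(x^-)\big]\le12m/J\le T/64.\tag{2}$$
Split $S_x=R_x+H_x$, where $R_x$ is the spectral part with eigenvalues at most $s$. Then
$$d_s(x)=\|R_x\|_F^2/s+s\cdot\operatorname{rank}H_x.$$
Since $R_x\preceq S_x$ and $\nu\le3\mu$, the average cost is at most $3m$.

*Observables.* Let $\pi_f^\pm$ be the law of $x^\pm$ given $f$. For each $A$ and $f$, define
$$L^\pm=\mathbb E_{x\sim\pi_f^\pm}R_x,\quad\Lambda=I+L^++L^-,\quad\Delta=L^+-L^-,\quad O_f=\Lambda^{-1}\Delta\Lambda^{-1}.$$
From $\Lambda\succeq I$ and $-\Lambda\preceq\Delta\preceq\Lambda$ we get $\|O_f\|\le1$. Moreover,
$$\operatorname{tr}(O_f\Delta)=\|\Delta\|_\Lambda^2,\qquad\operatorname{tr}\big(O_f^2(L^++L^-)\big)\le\operatorname{tr}(O_f\Lambda O_f\Lambda)=\|\Delta\|_\Lambda^2 .$$
So the average margin is at least $\frac12\mathbb E\|\Delta\|_\Lambda^2$. It remains to show that $\mathbb E\|\Delta\|_\Lambda^2\ge T/16$.

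*Sparse inputs.* Given $f$, draw $s$ independent cells from each of $\pi_f^+$ and $\pi_f^-$, independently of $A$. Let $p^\pm$ be the two empirical distributions, so that $f(p^+)-f(p^-)\ge1/3$. Write
$$S_{p^\pm}=L^\pm+\Phi^\pm+H^\pm,$$
where $L^\pm+\Phi^\pm$ is the sample mean of the $R_x$ and $H^\pm$ is the sample mean of the $H_x$. Put
$$e=\|\Phi^+\|_F^2+\|\Phi^-\|_F^2+\operatorname{rank}H^++\operatorname{rank}H^- .$$
Averaging $s$ independent terms divides the variance by $s$, and rank is subadditive. So (2) gives $\mathbb Ee\le T/64$.

Let $V$ be the intersection of $\ker H^+$, $\ker H^-$, and the span of the eigenvectors of $\Phi^++\Phi^-$ with eigenvalue at least $-1/2$. At most $4\|\Phi^++\Phi^-\|_F^2$ eigenvalues are smaller than that, so $V$ has codimension at most $8e$.

Let $\Sigma=I+S_{p^+}+S_{p^-}$. As forms on $V$,
$$\Sigma\succeq\Lambda-I/2\succeq\Lambda/2,\qquad S_{p^+}-S_{p^-}=\Delta+\Phi^+-\Phi^- .$$
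Apply (c), (a) and (b) in turn, and then use $\Lambda\succeq I$:
$$\|S_{p^+}-S_{p^-}\|_\Sigma^2\le16e+4\|\Delta+\Phi^+-\Phi^-\|_\Lambda^2\le32e+8\|\Delta\|_\Lambda^2 .$$
Taking expectations and using Lemma 1 gives $T\le T/2+8\,\mathbb E\|\Delta\|_\Lambda^2$, as required. ∎

*Proof of Theorem 6.* Take the strategy of Lemma 2. If $f$ occurs in no triple, Bob already knows the answer. Otherwise the margin condition gives a threshold $\tau_f$ such that, for all its triples,
$$a_f(x^+)-\tau_f\ge\frac{b_f(x^+)+\gamma}2,\qquad\tau_f-a_f(x^-)\ge\frac{b_f(x^-)+\gamma}2 .$$

In one *trial*, the players draw the matrices using shared randomness and take a maximally entangled state of local dimension $m$. Alice measures $\{2^{-J}R_x,\ I-2^{-J}R_x\}$, and calls the first outcome a success. On success, Bob's unnormalized state is $R_x/u$, where $u=m2^J$.

Let $Z$ be Bob's outcome from measuring $O_f$ on success, and 0 otherwise. Then
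$$\mathbb EZ=a_f(x)/u,\qquad\mathbb EZ^2=b_f(x)/u,\qquad\Pr[\text{success}]\le4m/u.$$

Run $n=\lceil10u/\gamma\rceil$ independent trials. Alice sends the positions of her successes, and Bob compares the average of the $Z$'s with $\tau_f/u$. Write $b=b_f(x)$. By Chebyshev's inequality, he errs with probability at most
$$\frac{4ub}{n(b+\gamma)^2}\le\frac u{n\gamma}\le\frac1{10}.$$

Alice gives up if there are more than $40mn/u=O(K)$ successes, which happens with probability at most $1/10$. Each position takes $O(J+\log K)=O(K)$ bits. So the protocol sends $O(K^2)$ bits and has error at most $1/5$.

There are finitely many inputs. By Hoeffding's inequality, the shared randomness can therefore be replaced by finitely many fair coins, with error at most $1/3$. The players obtain these coins by measuring EPR pairs. ∎

#### The role of classical communication

Classical communication also bounds $m$, but without the factor $\varepsilon^{-2}$.

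**Theorem 7.** *If $F$ is nontrivial, then $m=\Omega(R(F))$.*

*Proof.* Fix a distribution on valid inputs $(x,f)$, with marginal $\mu$ on $x$, and make $A$ public. Let $Y\sim\mathcal N(0,S_\mu+S_x)$. By (1), from $Y$ Bob obtains $f(\mu)+f(x)$ to within $34\varepsilon<1/6$ with probability at least $0.86$. He knows $f(\mu)$, so this decides the problem.

For each $A$, the mutual information between $x$ and $Y$ is at most the average relative entropy of $\mathcal N(0,S_\mu+S_x)$ from $\mathcal N(0,2S_\mu)$. On the range of $S_\mu$, that average is
$$\tfrac12\,\mathbb E_x\log_2\frac{\det(2S_\mu)}{\det(S_\mu+S_x)}\le m/2 .$$
With shared randomness, a channel with mutual information $\mathcal I$ can be simulated by a message of expected length at most $\mathcal I+\log_2(\mathcal I+1)+5$ [LE]. Truncate at ten times this bound, which leaves error below $1/4$. Yao's principle finishes the proof. ∎

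### Applications

The lower bounds below keep the assumptions $\varepsilon\le1/210$ and $D\ge\varepsilon^{-2}$.

**The wavelet search tree.** Consider a hierarchy with $h\ge1$ levels below the root. Suppose every internal group has at least two children and every bottom group has at least $\varepsilon^{-2}$ entries. Keeping two children of each node gives a separating tree of depth $h$. Theorem 5, together with Theorem 2 at each level, gives $\Theta(h/\varepsilon^2)$ counters.

For the dyadic ranges of $[N]$ with $N\ge\varepsilon^{-3}$, the top $\lfloor\log_2(\varepsilon^2N)\rfloor$ levels qualify. The optimum is therefore $\Theta(\varepsilon^{-2}\log N)$.

**Multi-dimensional boxes.** Let $X=[n]^d$, with $n\ge2$ a power of two. Repeated halving by dyadic boxes gives a separating tree of depth $d\log_2n$. For the upper bound, apply Corollary 1 to the matrix with rows $w_x$. When $\varepsilon\le1/|X|$, the two bounds meet at $\Theta(d\log n/\varepsilon^2)$. The same sketch answers queries for arbitrary sets of cells. This example also shows that the leading term of Corollary 1 is optimal.

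**Lines in a plane.** Let $F$ consist of the lines of a projective plane of order $n$. It has no separating tree of depth 3, since no line contains exactly two of four collinear points. Nevertheless it needs $\Omega(\log n/\varepsilon^2)$ counters.

To prove this, take the strategy of Lemma 2, and let $\bar R$ be the average of the $R_x$ over all points. For a line $f$, the average of $R_x$ on the line minus its average off the line is
$$\Delta_f=\Big(\frac1{n+1}+\frac1{n^2}\Big)\sum_{x\in f}(R_x-\bar R).$$
Each point lies on $n+1$ lines, and each pair of points on one line. So
$$\sum_f\Big\|\sum_{x\in f}(R_x-\bar R)\Big\|_F^2=n\sum_x\|R_x-\bar R\|_F^2.$$
Also $\mathbb E\|R_x\|_F^2\le2^J\cdot4m$. For a uniformly random line, this gives $\mathbb E\|\Delta_f\|_F^2\le16m2^J/n$. Hence
$$\gamma\le\mathbb E\operatorname{tr}(O_f\Delta_f)\le4m\sqrt{2^J/n}.$$
Thus $n\le(256K)^22^J$, and $K=\Omega(\log n)$. Corollary 1 matches this bound when $\varepsilon\le1/|X|$.

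**Correlations between key bits.** Let $X=\{\pm1\}^k$, with $k\ge4$ a power of two. A query is a perfect matching of the $k$ positions, with a sign $\sigma_{ij}$ on each pair. The weight $f(x)$ is the fraction of pairs with $x_ix_j=\sigma_{ij}$. Deciding whether $f(x)$ is 0 or 1 is the Boolean hidden matching problem, so $R(F)=\Omega(\sqrt k)$ ([GKKRW], in the form given in [VY]).

Let $\Pi$ project onto the span of the vectors $e_i+\sigma_{ij}e_j$. Then $f(x)=\|\Pi x\|^2/k$, so Corollary 1 applies to the matrix with columns $w_{x,j}\,x/\sqrt k$.

For a separating tree, index the positions by $\mathbb F_2^{\log_2k}$ and take the characters $\chi_u$ as leaves. The matching $\{v,v+e_j\}$ with all signs positive has $f(\chi_u)=1-u_j$. This gives a tree of depth $\log_2k$. With Theorems 5 and 7, we obtain
$$\Omega\big(\varepsilon^{-2}\log k+\sqrt k\big)\ \le\ m\ \le\ O\big(\varepsilon^{-2}\log k+k^2\big).$$

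For this weighted family, the coefficient of $\varepsilon^{-2}$ is exponentially smaller than $R(F)$. The example also shows that Corollary 1 needs an additive term polynomial in $k$.

A gap occurs for ordinary groups as well. Gavinsky [G] gives a total function with $Q=O(\sqrt n)$ and $R=\Omega(n)$. For its family, Theorem 4 gives a coefficient of $O(\sqrt R)$.

### Concluding Remarks

Three questions remain open.

- We do not know whether the square root in Theorem 6 can be removed. The coefficient of $\varepsilon^{-2}$ is determined up to a constant for the four families treated above, but only up to a square in general.
- The term $C_F$ can be very large, so Theorem 4 describes the high-accuracy limit. We have not determined the cost of boxes at moderate accuracy.
- The lower bounds count real linear measurements. We prove no bound on the bits used by arbitrary streaming algorithms.
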